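# Every Concept a Log-Linear Classifier Recognizes Is Learnable from Noise-Free Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Jaeger (2003) proved that order-$k$ association classifiers recognize exactly the concepts separable by polynomials of degree $k$. He left open, even for $k=1$, whether a suitable classifier can always be obtained by maximum likelihood from correctly labelled examples. We prove that it can, for every $k$ and indeed for every log-linear model on a finite space. The data set can be chosen to contain every instance and to have classes of equal size, and we determine the best general guarantee for the margin of the learned classifier. For Bayesian network classifiers without V-structures, a number of examples polynomial in the size of the network and the inverse margin suffices. For naive Bayes on $n$ binary features, the worst-case size of a smallest suitable data set with equal class sizes is $n^{(1/2+o(1))n}$.

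## 1. Introduction

A probabilistic classifier is usually trained by fitting a distribution to each class separately. This takes no account of classification errors, so it can miss a concept that the model is able to express. A familiar case is naive Bayes, which misclassifies some $m$-of-$n$ concepts after seeing every instance exactly once (Domingos & Pazzani, 1997). Zhang, Ling and Zhao (2000) observed that the outcome changes with the frequencies of the examples.

What the models can express is well understood. Naive Bayesian classifiers on binary features are linear (Duda & Hart, 1973). Jaeger (2003, theorem 2.6) proved the converse, and matched each level of a hierarchy of log-linear classifiers with separability by polynomials of one degree. Ling and Zhang (2002) and Nakamura et al. (2005) bounded the expressivity of Bayesian network classifiers. Exact characterizations were given by Varando et al. (2015) for Bayesian networks without V-structures, and by Varando et al. (2018) for all Markov networks.

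In these characterizations the parameters are chosen freely. They can be approximated by maximum likelihood estimates from samples of the two class distributions, but such samples eventually show every instance with both labels. The characterizations therefore do not decide the following question.

> *(Q)* If some classifier in a log-linear model recognizes the concept $A$, is there a data set, labelled without error according to $A$, whose maximum likelihood classifier recognizes $A$?

Jaeger (2003, sections 3 and 5) posed *(Q)* for naive Bayes. We answer it affirmatively for all log-linear models on finite spaces. Thus "learnable from noise-free data" can be added to the equivalent conditions of his theorem, and to the characterizations of recognizable concepts in both extensions just mentioned. We know of no previous publication that settles *(Q)*.

Related work in machine teaching constructs training sets that lead to a target parameter vector (Zhu, 2013; Liu & Zhu, 2016). In *(Q)* the parameters are not prescribed, and the difficulty is that the examples of each class are confined to one side of the concept. Varando et al. (2018) maximize the likelihood subject to a given discriminant function, which changes the estimator, whereas we change only the data. Emphasizing badly classified examples is an established way to train Bayesian classifiers (Littlestone, 1995; Su et al., 2008).

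Our proof also concentrates the data on the hardest instances. This idea is familiar from the minimax view of boosting (Freund & Schapire, 1996) and from the closest-point description of the maximum margin hyperplane (Bennett & Bredensteiner, 2000). Maximum likelihood estimates depend nonlinearly on the data, so we use a fixed point theorem where those arguments use convex duality.

## 2. Definitions and Main Result

Logarithms are natural, $E_\mu$ denotes expectation under $\mu$, and $\circ$ stands for either of the labels $\oplus,\ominus$.

**Definition 2.1** Let $\Omega$ be a finite instance space, and $V$ a linear space of real functions on $\Omega$ that contains the constants. The *log-linear model* $\mathcal M$ consists of the strictly positive distributions $P$ with $\log P\in V$. Its closure is $\overline{\mathcal M}$.

A *classical $V$-classifier* is a pair $P_\oplus,P_\ominus\in\mathcal M$. It *recognizes* the concept $\{x\mid P_\oplus(x)\ge P_\ominus(x)\}$. A *Bayesian $V$-classifier* also has positive class probabilities $c_\oplus,c_\ominus$, and recognizes $\{x\mid c_\oplus P_\oplus(x)\ge c_\ominus P_\ominus(x)\}$. We apply the same decision rules to distributions in $\overline{\mathcal M}$. Recognition is *strict* if no instance produces a tie.

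The order-$k$ association classifiers arise when $\Omega=\mathbb F^n=\{0,1\}^n$ and $V$ is the space of polynomials of degree at most $k$. The case $k=1$ is naive Bayes. Markov network classifiers arise when $V$ consists of sums of functions on the cliques of a graph.

We need the standard description of maximum likelihood estimates (Barndorff-Nielsen, 1978; Lauritzen, 1996, chapter 4; Csiszár & Shields, 2004, section 3).

**Fact 2.2** For every distribution $\mu$ on $\Omega$ there is exactly one $\hat\mu\in\overline{\mathcal M}$ with
$$E_{\hat\mu}h=E_\mu h\qquad\text{for all }h\in V. \tag{1}$$
It is the unique maximizer of $E_\mu\log Q$ over $Q\in\overline{\mathcal M}$.

The map $\mu\mapsto\hat\mu$ is continuous. Indeed, if $\mu_j\to\mu$, then every limit point of $\hat\mu_j$ in the compact set $\overline{\mathcal M}$ satisfies (1), and so equals $\hat\mu$.

**Definition 2.3** A *data set* is a finite multiset of examples $(x,\circ)$ in which both labels occur. It is *balanced* if they occur equally often. It is a *description* of $A\subseteq\Omega$ if every instance occurs, always with label $\oplus$ if it belongs to $A$ and always with label $\ominus$ otherwise.

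Let $\mu_\circ$ be the empirical distribution of the instances labelled $\circ$. The *learned classical classifier* is $(\hat\mu_\oplus,\hat\mu_\ominus)$. The *learned Bayesian classifier* uses in addition the label frequencies as class probabilities. On balanced data the two make the same decisions, and we speak of *the learned classifier*.

The closure is needed because noise-free data can force zero estimates, as they do for a conjunction. Corollary 3.1 shows that the zeros can be smoothed away.

**Example 2.4** Let $1<m<n$, and let $A\subseteq\mathbb F^n$ consist of the instances with at least $m$ ones. Take as positive examples all instances with exactly $m$ ones, and as negative examples all those with exactly $m-1$. Naive Bayes learns $P_\oplus(X_i=1)=m/n$ and $P_\ominus(X_i=1)=(m-1)/n$, the classifier of Jaeger (2003, example 2.2).

There is a structural reason for its correctness. The positive examples are the points of $A$ at which $\log(P_\oplus/P_\ominus)$ is smallest. By (1), the average of this function over them is the Kullback–Leibler divergence $KL(P_\oplus\|P_\ominus)>0$. So the function is positive on all of $A$, and symmetrically it is negative outside $A$.

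In general it is not evident which instances are hardest, since that depends on the classifier and hence on the data. We will show that a self-consistent choice always exists.

**Definition 2.5** Nonempty sets $S_\oplus,S_\ominus\subseteq\Omega$ are *$V$-separable with margin* $\gamma\in(0,1)$ if there is $f\in V$ with $|f|\le1$ on $\Omega$, $f\ge\gamma$ on $S_\oplus$, and $f\le-\gamma$ on $S_\ominus$. A concept $\emptyset\ne A\subsetneq\Omega$ is *$V$-separable* if $A$ and $\Omega\setminus A$ are $V$-separable with some margin. We put
$$\kappa(\gamma):=\gamma\log\frac{1+\gamma}{1-\gamma}>2\gamma^2 .$$

**Theorem 2.6** Let $S_\oplus,S_\ominus$ be $V$-separable with margin $\gamma$, and let $0\le\lambda<\kappa(\gamma)$. There is a balanced data set in which the instances labelled $\circ$ are exactly the elements of $S_\circ$, and whose learned classifier satisfies
$$P_\oplus(x)>e^{\lambda}P_\ominus(x)\quad(x\in S_\oplus),\qquad P_\ominus(x)>e^{\lambda}P_\oplus(x)\quad(x\in S_\ominus). \tag{2}$$

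Appendix A contains the proof. The guarantee depends neither on $|\Omega|$ nor on $\dim V$, and the two sets need not cover $\Omega$. When they do, we obtain the strengthened characterization.

**Theorem 2.7** For $\emptyset\ne A\subsetneq\Omega$, each of these conditions implies the others.

(i) Some Bayesian $V$-classifier recognizes $A$.

(ii) $A$ is $V$-separable.

(iii) Some classical $V$-classifier recognizes $A$.

(iv) $A$ has a balanced description whose learned classifier strictly recognizes $A$.

**Proof:** Under (i), the log odds belong to $V$, are nonnegative on $A$, and are negative elsewhere. Adding a small positive constant and rescaling gives (ii). Theorem 2.6 gives (ii)⇒(iv). The finitely many strict inequalities in (iv) persist when the learned distributions are replaced by nearby elements of $\mathcal M$, which gives (iii). Equal class probabilities give (iii)⇒(i). □

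**Corollary 2.8** For all $1\le k\le n$, a concept $\emptyset\ne A\subsetneq\mathbb F^n$ is order-$k$ polynomially separable iff it is strictly recognized by the order-$k$ association classifier learned from one of its balanced descriptions.

The case $k=1$ solves Jaeger's problem for both the classical and the Bayesian classifier.

## 3. Consequences and Limitations

The data sets of theorem 2.7 tolerate several modifications.

**Corollary 3.1** Let $D$ be a description as in (iv). Both learned classifiers strictly recognize $A$ when they are learned from

(a) sufficiently many copies of $D$ together with any fixed pseudo-counts on $\Omega\times\{\oplus,\ominus\}$;

(b) $N$ independent uniform draws from $D$, almost surely for all large $N$;

(c) a suitable balanced, correctly labelled data set with at most $\dim V$ distinct instances in each class.

**Proof:** By continuity, strict recognition is an open condition on the empirical distribution of the labelled examples. This gives (a) and, with the law of large numbers, (b). For (c), Carathéodory's theorem replaces each $\mu_\circ$ by a distribution on at most $\dim V$ points of its support with the same expectations on $V$. The estimates are unchanged. Now approximate the new weights by rationals with a common denominator. □

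Part (a) includes Laplace smoothing for naive Bayes on $\mathbb F^n$. Positive pseudo-counts always give estimates in $\mathcal M$. The next consequence concerns arbitrary data: by weighting alone, maximum likelihood can match the training accuracy of discriminative methods for the same model.

**Corollary 3.2** Let $D$ be any data set, possibly noisy. Suppose some $V$-classifier is correct on a subset $D'$ of its examples that contains both labels. Then the examples of $D$ can be given positive integer multiplicities such that both learned classifiers are correct on $D'$.

**Proof:** The positive and negative instances of $D'$ are $V$-separable, by (i)⇒(ii). Apply theorem 2.6 to them, take many copies of the resulting data set, and add one copy of $D$. By continuity the decisions on $D'$ remain correct. □

Two examples show that theorem 2.6 cannot be improved in its constant or in the number of classes.

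**Example 3.3** Let $\Omega$ have $2L+2$ points, and let $f$ take each of the values $\pm1$ at $L$ points and each of the values $\pm\gamma$ at one point. Put $V=\operatorname{span}\{1,f\}$, $S_\oplus=\{f=\gamma\}$ and $S_\ominus=\{f=-\gamma\}$. Every admissible data set yields $P_\oplus\propto e^{\theta f}$ and $P_\ominus\propto e^{-\theta f}$, with equal normalizing constants, where
$$\frac{L\sinh\theta+\gamma\sinh\gamma\theta}{L\cosh\theta+\cosh\gamma\theta}=\gamma .$$
As $L\to\infty$ we have $\theta\to\operatorname{artanh}\gamma$. The log ratio on $S_\oplus$ is $2\theta\gamma$, which tends to $\kappa(\gamma)$. So no larger function of $\gamma$ can replace $\kappa$.

**Example 3.4** Let $\Omega\subset\mathbb R^2$ consist of the four points $(\pm3,\pm3)$ and
$$u=(-2,0),\quad v=(2,0),\quad a=(-1,\epsilon),\quad b=(1,-\epsilon),$$
and let $V$ be the affine functions. The three classes $\{u,v\}$, $\{a\}$, $\{b\}$ are distinguished by the largest of $0$, $x_2-\epsilon/2$, $-x_2-\epsilon/2$, and hence by a three-class Bayesian $V$-classifier. We claim that for small $\epsilon>0$ no weighting of the four examples makes the maximum likelihood classifier correct on them.

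Let $\theta_\epsilon(z)$ be the natural parameter of the member of $\mathcal M$ with mean $z\in(-3,3)^2$. It is jointly continuous in $\epsilon$ and $z$ by the implicit function theorem. Suppose that successful weightings exist along a sequence $\epsilon\to0$, and let $z_\epsilon$ be the mean of the first class. We may assume $z_\epsilon\to(s,0)$.

Correctness requires $\theta_\epsilon(a)-\theta_\epsilon(z_\epsilon)$ to have nonnegative inner product with both $a-u$ and $a-v$. In the limit, $\theta_0(-1,0)-\theta_0(s,0)$ therefore has first coordinate zero. Strict convexity of the log partition function gives $(\theta_0(z)-\theta_0(z'))\cdot(z-z')>0$ for $z\ne z'$, so $s=-1$. The same argument for $b$ gives $s=1$, a contradiction.

## 4. The Size of the Data Sets

Corollary 3.1(c) bounds the number of distinct examples by $O(n^k)$ for order-$k$ classifiers. We now count examples with their multiplicities, for models whose estimates have a closed form.

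Let $G$ be a directed acyclic graph on $n$ finite-valued features that has no V-structures, meaning that the parents $pa(i)$ of each node $i$ are pairwise adjacent. Write $fa(i)=pa(i)\cup\{i\}$. A *cell* is a subset of $\Omega$ obtained by fixing the values of $x_{fa(i)}$ for one $i$. Let $d$ be the total number of cells, and $V_G$ the span of their indicator functions. In terms of the marginals of $\mu$, the estimate for this model is
$$\hat\mu(x)=\prod_{i=1}^n\frac{\mu(x_{fa(i)})}{\mu(x_{pa(i)})}, \tag{3}$$
with $0/0=0$ (Lauritzen, 1996, chapter 4). For binary features, $d=2n$ for naive Bayes and $d\le4n$ for tree augmented naive Bayes.

**Theorem 4.1** Let $S_\oplus,S_\ominus$ be $V_G$-separable with margin $\gamma$, and let $N\ge64n^2d^2/\gamma^4$ be an integer. One can choose $N$ examples with label $\circ$ from each $S_\circ$, with repetitions, so that the learned classifier satisfies (2) with $\lambda=\gamma^2$.

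In particular, naive Bayes learns each nonconstant threshold concept with polynomially bounded integer weights from polynomially many correctly labelled examples. For arbitrary weights we can determine the worst case.

**Theorem 4.2** The following hold for naive Bayes on $\mathbb F^n$.

(a) If $\emptyset\ne A\subsetneq\mathbb F^n$ is linearly separable with integer weights of absolute value at most $W$, then it is strictly recognized by the classifier learned from a balanced description of size $2^{O(n)}W$. Hence size $n^{(1/2+o(1))n}$ always suffices.

(b) There are linearly separable concepts $A_n\subseteq\mathbb F^n$ for which every balanced data set whose learned classifier recognizes $A_n$ has size at least $n^{(1/2-o(1))n}$, even if mislabelled examples are allowed. Without balance, the size is at least $n^{(1/4-o(1))n}$ for both kinds of classifier.

Thus, for balanced data, requiring correct labels does not change the leading term in the worst-case exponent. Both theorems are proved in appendix B.

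## 5. Conclusions

For two-class log-linear classifiers, the nonconstant concepts that can be recognized are exactly those that maximum likelihood learns, without ties, from some description. The known failures of naive Bayes on linearly separable concepts can therefore always be repaired by changing the frequencies of the examples. The same holds at every level of the association hierarchy.

Some questions remain. We have given no bound on the multiplicities for order-$k$ association classifiers with $2\le k<n$, and the fixed point argument supplies no efficient way to find them. For unbalanced data, theorem 4.2 leaves a factor of two in the exponent. Bayesian networks with V-structures are in general not log-linear, and our results do not cover them.

## A. Proof of Main Theorem

We first record a form of the Pythagorean identity for log-linear models (Csiszár & Shields, 2004). For a distribution $\nu$ and $Q\in\mathcal M$, equation (1) gives $E_\nu\log Q=E_{\hat\nu}\log Q$. Both sides are continuous in $Q$ with values in $[-\infty,0]$, so the equality extends to $Q\in\overline{\mathcal M}$. In particular
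$$\ell(\nu):=E_\nu\log\hat\nu=\sum_x\hat\nu(x)\log\hat\nu(x)$$
is finite and continuous in $\nu$. Hence $\hat\nu$ is positive on the support of $\nu$, and
$$\ell(\nu)-E_\nu\log Q=KL(\hat\nu\,\|\,Q)\qquad(Q\in\overline{\mathcal M}). \tag{4}$$

Let $S_\oplus,S_\ominus$ and $f$ be as in definition 2.5, and let $\Delta(S)$ denote the simplex of distributions supported in $S$. Fix $\epsilon\in(0,1)$ and $\rho_\circ\in\Delta(S_\circ)$. With each $\nu_\circ\in\Delta(S_\circ)$ associate
$$\mu_\circ:=(1-\epsilon)\nu_\circ+\epsilon\rho_\circ\in\Delta(S_\circ),\qquad P_\circ:=\hat\mu_\circ .$$

**Lemma A.1** Let $\eta\ge0$, and suppose that for both labels and all $\nu_\circ\in\Delta(S_\circ)$,
$$P_\circ>0\text{ on }S_\circ\qquad\text{and}\qquad E_{\nu_\circ}\log P_\circ\ge\ell(\nu_\circ)-\eta. \tag{5}$$
Then for some $\nu_\oplus,\nu_\ominus$ we have $P_\ominus\le e^{\eta-\kappa(\gamma)}P_\oplus$ on $S_\oplus$ and $P_\oplus\le e^{\eta-\kappa(\gamma)}P_\ominus$ on $S_\ominus$.

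**Proof:** Put $R_\oplus(x)=P_\ominus(x)/P_\oplus(x)$ for $x\in S_\oplus$, and $R_\ominus(x)=P_\oplus(x)/P_\ominus(x)$ for $x\in S_\ominus$. By (5) these are finite continuous functions of $(\nu_\oplus,\nu_\ominus)$. On the compact convex set $\Delta(S_\oplus)\times\Delta(S_\ominus)$, consider the correspondence
$$(\nu_\oplus,\nu_\ominus)\ \mapsto\ \Delta(\arg\max R_\oplus)\times\Delta(\arg\max R_\ominus).$$
Its values are nonempty and convex. Its graph is closed, since $(\nu'_\oplus,\nu'_\ominus)$ belongs to the value iff $E_{\nu'_\circ}R_\circ=\max R_\circ$ for both labels. By the theorem of Kakutani (1941), such a correspondence has a fixed point. Let $(\nu_\oplus,\nu_\ominus)$ be one.

Let $r=\max R_\oplus$. By symmetry it suffices to prove $r\le e^{\eta-\kappa(\gamma)}$, and we may assume $r>0$. Since $R_\oplus=r$ on the support of $\nu_\oplus$, (5) and (4) give
$$-\log r=E_{\nu_\oplus}\log P_\oplus-E_{\nu_\oplus}\log P_\ominus\ \ge\ KL(\hat\nu_\oplus\,\|\,P_\ominus)-\eta. \tag{6}$$
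By (1),
$$E_{\hat\nu_\oplus}f=E_{\nu_\oplus}f\ge\gamma,\qquad E_{P_\ominus}f=E_{\mu_\ominus}f\le-\gamma .$$
Given $x$, toss a coin with probability $(1+f(x))/2$ of heads. The overall probability of heads is at least $(1+\gamma)/2$ under $\hat\nu_\oplus$, and at most $(1-\gamma)/2$ under $P_\ominus$. The divergence between two coins grows as their probabilities move apart. The data processing inequality therefore yields
$$KL(\hat\nu_\oplus\,\|\,P_\ominus)\ge\frac{1+\gamma}2\log\frac{1+\gamma}{1-\gamma}+\frac{1-\gamma}2\log\frac{1-\gamma}{1+\gamma}=\kappa(\gamma).$$
Together with (6) this proves the lemma. □

**Proof of theorem 2.6:** Choose $0<\eta<\kappa(\gamma)-\lambda$, and let $\rho_\circ$ be uniform on $S_\circ$. Then $\mu_\circ$ has support $S_\circ$, so $P_\circ>0$ there. Since $\log P_\circ\le0$,
$$\ell(\mu_\circ)=E_{\mu_\circ}\log P_\circ\le(1-\epsilon)E_{\nu_\circ}\log P_\circ .$$
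The function $\ell$ is bounded and uniformly continuous. Hence $\ell(\mu_\circ)/(1-\epsilon)\to\ell(\nu_\circ)$ as $\epsilon\to0$, uniformly in $\nu_\circ$. So (5) holds for a sufficiently small $\epsilon>0$.

Lemma A.1 now provides distributions $\mu_\circ$ with support exactly $S_\circ$ whose estimates satisfy (2). These inequalities are strict. By continuity they also hold for nearby rational distributions $\mu'_\circ$ with the same supports. Let $N$ be a common denominator of both, and take $N\mu'_\circ(x)$ copies of each example $(x,\circ)$. □

## B. Proofs of the Size Bounds

We use the inequality $|\log(1+u)|\le2|u|$ for $|u|\le1/2$.

**Proof of theorem 4.1:** Choose a point of $S_\circ$ in each cell that meets $S_\circ$, and let $\rho_\circ$ be uniform on the chosen points, of which there are at most $d$. Put $\epsilon=\gamma^2/(4n)$. In the notation of appendix A, every cell meeting $S_\circ$ has $\mu_\circ$-mass at least $\epsilon/d$. So $P_\circ>0$ on $S_\circ$ by (3).

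Dropping the label, we have $\mu\ge(1-\epsilon)\nu$, and (3) gives
$$\begin{aligned}E_\nu\log\hat\mu-\ell(\nu)&=\sum_iE_\nu\log\frac{\mu(x_{fa(i)})}{\nu(x_{fa(i)})}+\sum_iKL(\nu_{pa(i)}\|\mu_{pa(i)})\\&\ge n\log(1-\epsilon)\ge-\gamma^2/2 .\end{aligned}$$
Lemma A.1 applies with $\eta=\gamma^2/2$. It yields $\mu_\oplus,\mu_\ominus$ whose estimates satisfy (2) with $\lambda=3\gamma^2/2$.

By Carathéodory's theorem we may assume, without changing any cell mass, that $\mu_\circ$ is supported on at most $d$ points of $S_\circ$. Round their probabilities up or down to multiples of $1/N$, keeping the sum equal to 1. Cells disjoint from $S_\circ$ keep mass zero. The mass of any other cell changes by at most $d/N$, which is a relative error of at most
$$\delta:=\frac{d^2}{\epsilon N}\le\frac{\gamma^2}{16n}.$$
The same relative bound holds for the denominators in (3), which are sums of cell masses. Thus the supports of the estimates are unchanged. Each finite log ratio involves $4n$ marginals, and so changes by at most $8n\delta\le\gamma^2/2$. □

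For theorem 4.2(a) we need a criterion for realizing given marginals on one side of a hyperplane. Its proof is the usual rounding of a fractional knapsack solution.

**Lemma B.1** Let $w,r\in[0,1]^n$, $c\ge1$, $L=\{i\mid w_i>c/2\}$ and $\pi=\sum_{i\in L}r_i$. If $w\cdot r\le c/2$ and $\pi+\max_ir_i\le1$, then $r$ is the mean of a distribution on $\{z\in\mathbb F^n\mid w\cdot z\le c\}$.

**Proof:** The hypotheses imply $\pi<1$. For each $i\in L$ give probability $r_i$ to the $i$th unit vector, which is admissible since $w_i\le c$. With the remaining probability we must realize the mean $r'$, where $r'_i=0$ on $L$ and $r'_i=r_i/(1-\pi)\le1$ otherwise. We have
$$w\cdot r'\le\frac{c/2-\pi c/2}{1-\pi}=\frac c2 .$$
So $r'$ is a convex combination of vertices of $\{z\in[0,1]^n\mid z_L=0,\ w\cdot z\le c/2\}$. Each vertex has at most one fractional coordinate. Round it randomly to 0 or 1, preserving its mean. This increases $w\cdot z$ by at most $c/2$. □

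**Proof of theorem 4.2(a):** Complement features to make the weights nonnegative, choose a half-integer threshold, and divide by the largest weight. Then
$$A=\{x\mid w\cdot x>b\},\qquad\max_iw_i=1,\qquad|w\cdot x-b|\ge\frac1{2W}\ \text{ for all }x .$$
Put $\sigma=\sum_iw_i\le n$, $b'=\sigma-b$ and $t=15n$. Both $b$ and $b'$ are positive. The complement of $A$ is $\{w\cdot x\le b\}$, and $A=\{w\cdot(\mathbf 1-x)\le b'\}$.

*Step 1: a family of parameters.* For $0<\beta<1$ and $s>0$ let $\phi(\beta,s)=(e^{\beta s}-1)/(e^s-1)$, and let $\phi(\beta,0)=\beta$. Then
$$\beta e^{-s}\le\phi(\beta,s)\le\beta e^{-(1-\beta)s/2}. \tag{7}$$
The lower bound follows from $e^{\beta s}-1\ge\beta s$ and $e^s-1\le se^s$, and the upper bound from $\sinh(\beta s/2)\le\beta\sinh(s/2)$.

Given $a,a'\ge1/2$ with $a+a'=\sigma$, define
$$q_i=\phi(a/\sigma,tw_i),\qquad1-p_i=\phi(a'/\sigma,tw_i).$$
Then $p_i/q_i=e^{tw_ia'/\sigma}$ and $(1-q_i)/(1-p_i)=e^{tw_ia/\sigma}$. The product distributions $P_p,P_q$ with means $p,q$ therefore satisfy
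$$\log\frac{P_p(x)}{P_q(x)}=t(w\cdot x-a). \tag{8}$$
By these ratios and (7), all of $p_i,1-p_i,q_i,1-q_i$ are at least $\xi:=e^{-t}/(2n)$.

We claim that lemma B.1 applies to $r=q$ whenever $c\ge\max(a,1)$. From (7) and $ue^{-\alpha u}\le1/(e\alpha)$ we get
$$w\cdot q\le\frac a\sigma\sum_iw_ie^{-a'tw_i/(2\sigma)}\le\frac{2na}{ea't}\le\frac c{10}.$$
This suffices if $L$ is empty. Otherwise $a\le c<2$, so $\max_iq_i\le a/(a+a')\le4/5$, while $\pi\le2w\cdot q/c\le1/5$. The claim follows. Symmetrically, the lemma applies to $r=\mathbf 1-p$ whenever $c\ge\max(a',1)$.

*Step 2: the class distributions.* If $b,b'\ge1$, take $a=b$ and $a'=b'$. Step 1 gives $\mu_\oplus$ on $A$ with mean $p$, and $\mu_\ominus$ on the complement with mean $q$. The log ratio of their estimates is $t(w\cdot x-b)$.

Otherwise we may assume $b'<1$, after exchanging the labels and complementing all features if necessary. The set $I=\{i\mid w_i>b'\}$ is then nonempty, and $x_I=\mathbf 1$ throughout $A$. Let $y$ denote the remaining features, and let $A'$ be the concept on them obtained by setting $x_I=\mathbf 1$. It contains every $y$ with at most one zero.

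If $A'$ contains all $y$, take the uniform distributions on $A$ and its complement. They are realized by a balanced description of size $2|A|(2^n-|A|)\le4^n$. Features outside $I$ have mean $1/2$ in both classes. Features in $I$ have mean 1 in the positive class and mean less than 1 in the negative class. So $P_\oplus>P_\ominus$ on $A$ and $P_\oplus=0<P_\ominus$ elsewhere, and we are done.

If $A'$ does not contain all $y$, normalize its weights as at the start of the proof, and let $w,\sigma,b,b'$ now refer to $A'$. The bound $W$ remains valid, and we keep $n$ and $t$. We have $\mathbf 0\notin A'$, and $b'\ge1$ because $A'$ contains every point with one zero. Take $a=b+1/2$ and $a'=b'-1/2$.

Step 1 with $c=b'$ gives $\mu_\oplus$ on $A$ under which $y$ has mean $p$. To define $\mu_\ominus$, fix $j\in I$, set the other features in $I$ to 1, and put $\tau=e^{-t/2}$.

- With probability $\tau$, take $x_j=1$ and $y=\mathbf 0$.
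- With probability $1-\tau$, take $x_j=0$ and independent $y_i$ with means $q_i/(1-\tau)$.

This is possible because $q_i\le1-a'/\sigma\le1-1/(2n)\le1-\tau$. All these instances lie outside $A$, the mean of $y$ is $q$, and the mean of $x_j$ is $\tau$. By (8), the log ratio of the estimates at any instance with $x_I=\mathbf 1$ is
$$t(w\cdot y-a)-\log\tau=t(w\cdot y-b).$$

*Step 3: rounding.* Put $I=\emptyset$ in the first case of step 2. In both remaining cases, at every instance with $x_I=\mathbf 1$ the log ratio has the correct sign and absolute value at least $1/W$. Each of the $2n$ probabilities entering it is at least $\xi$.

Let $N=\lceil13n2^nW/\xi\rceil$. If class $\circ$ has $K$ instances, take one copy of each, and distribute $N-K$ further examples by rounding the numbers $(N-K)\mu_\circ(x)$ up or down. This gives a balanced description of size $2N=2^{O(n)}W$. Its marginal frequencies differ from those of $\mu_\circ$ by at most $3\cdot2^n/N$. So each of the log ratios just considered changes by at most
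$$4n\cdot\frac{3\cdot2^n}{\xi N}<\frac1W,$$
and keeps its sign. An instance with $x_I\ne\mathbf 1$ has $P_\oplus(x)=0$, and it has $P_\ominus(x)>0$ because it occurs as a negative example.

The last assertion of (a) follows from (9) below. □

Let $\omega(m)$ be the least integer such that every linearly separable subset of $\mathbb F^m$ can be separated with integer weights of absolute value at most $\omega(m)$. It is known that
$$\omega(m)=m^{(1/2+o(1))m}. \tag{9}$$
The upper bound is classical (Muroga, 1971). The lower bound is due to Håstad (1994) for powers of two, and to Alon and Vũ (1997) for all $m$.

**Proof of theorem 4.2(b):** Put $m=n-4$, and let $H=\{x\in\mathbb F^m\mid u\cdot x\ge b\}$, with $u$ and $b$ integral, be a concept requiring weight $\omega(m)$. Introduce four further features $y,z,v_1,v_2$, and define
$$g=4(u\cdot x-b)+2-z+(4b-\tfrac32)y,\qquad A_n=\{g+K(v_1+v_2-1)>0\},$$
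where $K>\max|g|$. This concept has three properties.

1. For $y=0$ and $v=(1,0)$, membership is equivalent to $x\in H$, for both values of $z$.
2. Membership depends on $z$, since $g=1/2-z$ when $x=\mathbf 0$ and $y=1$.
3. Every half-cube obtained by fixing one feature meets both $A_n$ and its complement. For a feature other than $v_1,v_2$, use $v=(1,1)$ and $v=(0,0)$. For $v_1$ or $v_2$, choose the other so that $v_1+v_2=1$, and use that $g$ takes both signs.

Suppose that the classical or Bayesian classifier learned from $N$ examples recognizes $A_n$. If some feature value were absent from the negative examples, a whole half-cube would be labelled $\oplus$, contrary to property 3. So $P_\ominus>0$. A value absent from the positive examples would now give a half-cube labelled $\ominus$, so $P_\oplus>0$ as well.

The decision is therefore made by an affine function. The coefficient of each feature has the form $\log\frac{k_1l_0}{k_0l_1}$, where $k_0,k_1\ge1$ count its values among the positive examples, and $l_0,l_1\ge1$ among the negative ones. Every such coefficient has absolute value at most $2\log N$.

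The coefficient $\alpha$ of $z$ is nonzero by property 2. It is the logarithm of a ratio of distinct positive integers not exceeding $N^2$, so $|\alpha|\ge N^{-2}$. For balanced data, $\alpha$ is the difference of the values of $\log(s/(1-s))$ at two distinct multiples of $2/N$. This function has derivative at least 4, so in that case $|\alpha|\ge N^{-1}$.

Let $c$ be the vector of coefficients of $x$. Property 1 gives $c\cdot(x-x')>|\alpha|$ for all $x\in H$ and $x'\notin H$. Round $mc/|\alpha|$ coordinatewise to a nearest integer vector $u'$. Then $u'\cdot(x-x')>m-m/2>0$, so $u'$ separates $H$. Consequently
$$\omega(m)\le\frac{2m\log N}{|\alpha|}+\frac12 .$$
Thus $\omega(m)\le2mN\log N+1$ for balanced data, and $\omega(m)\le2mN^2\log N+1$ in general. Both bounds on $N$ follow from (9). □
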